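\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\t}{^{\top}}
\newcommand{\wP}{\widehat{P}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kr}{\mathcal{K}}
\DeclareMathOperator{\sm}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Attainable spectra and unbounded deterioration of a BFGS preconditioner in truncated Newton eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergamaschi and Mart\'{\i}nez precondition the Newton method for the smallest eigenpair of a symmetric positive definite matrix by a BFGS update in which minus the residual replaces the secant vector. They prove bounded deterioration for exact inner solves. We study the same method with $m\ge3$ Preconditioned Conjugate Gradient iterations per Newton step, in exact arithmetic and with all updates kept. Let $\alpha=1/(20000\,m^2)$. Given any finitely supported probability measure on $[\alpha,\infty)$ and any accuracy, we construct a diagonal matrix for which the spectral measure of a later preconditioned system approximates the given one. The initial preconditioner is the exact inverse of the matrix, the initial preconditioned spectrum lies in $(\alpha,1)$, and the starting vector may be arbitrarily close to the eigenvector. The order of the matrix depends on the target. For fixed $m$, an eigenvalue near $L$ appears within $L\,(\log L)^{O(1)}$ Newton steps, which is optimal up to the logarithmic factor in the limit of small initial error. As a consequence, the eigenvalue error can stagnate for any prescribed number of consecutive steps.
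\end{abstract}

\section{Introduction}
Let $A$ be a symmetric positive definite (SPD) matrix with eigenvalues
\[ \lambda_1<\lambda_2\le\ldots\le\lambda_n , \]
and let $v_1$ be a unit eigenvector for $\lambda_1$. Given a unit vector $u_k$ near $v_1$, the Newton method on the sphere looks for a correction $s_k\perp u_k$ such that
\begin{equation}\label{newton}
 J_ks_k=-r_k,\qquad J_k=(I-u_ku_k\t)(A-\theta_kI)(I-u_ku_k\t),\qquad r_k=Au_k-\theta_ku_k,
\end{equation}
where $\theta_k=u_k\t Au_k$. This is also the correction equation of the Jacobi-Davidson method \cite{SV}. It can be solved by the Preconditioned Conjugate Gradient (PCG) method \cite{Notay}, and for large matrices only a few iterations are affordable.

Bergamaschi and Mart\'{\i}nez \cite{BM} generate preconditioners $P_k$ for (\ref{newton}) by the BFGS formula, with one modification: the secant vector $r_{k+1}-r_k$ is replaced by $-r_k$. Write $M_k=J_k^{1/2}P_kJ_k^{1/2}$ and $E_k=I-M_k$, both restricted to $u_k^\perp$. Their main result (Theorem 3.7 in the arXiv version) is the bounded deterioration estimate
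\begin{equation}\label{bd}
 \|E_{k+1}\|\le\|E_k\|+\text{const}\cdot\sqrt{\|u_k-v_1\|}.
\end{equation}
Its proof uses that (\ref{newton}) is solved exactly. Their experiments allow at most 10, 20 or 30 inner iterations, and there the update is very effective. It is therefore natural to ask whether (\ref{bd}), or at least some bound independent of $k$, extends to truncated solves.

Quasi-Newton updates have been used as preconditioners in \cite{MN,BBMP,BBM}; see \cite{survey} for a survey. The later deterioration bounds of \cite{BMM} concern true secant pairs and forcing terms that tend to zero with the residual. The analysis of BFGS with errors in \cite{XBN} treats bounded noise in the gradients. In our setting the error in the secant vector is the next residual, and it is produced by the preconditioner that is being updated. We know of no earlier lower bound for this process.

The main contribution of this paper is to show that, with $m\ge3$ PCG iterations per step, there is no bound in terms of $m$ and of the extreme eigenvalues of $M_0$, and that the later systems can be prescribed almost at will. We assume exact arithmetic, we keep all the updates, and we let the order of $A$ depend on the target. Put $\alpha=1/(20000\,m^2)$.
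\begin{enumerate}
\item Starting from the preconditioner $A^{-1}$, with the spectrum of $M_0$ in $(\alpha,1)$ and an arbitrarily small initial error, the spectral measure of a later system can approximate any finitely supported probability measure on $[\alpha,\infty)$ (Theorem \ref{main}).
\item An eigenvalue near $L>1$ is reached within $2000\,L(1+\ln L)^{\log_2(360m)}$ steps, and within $1000\,L$ steps if the spectrum of $M_0$ may lie in $(\alpha/L,1)$. In the limit of small initial error, at least $(L-1)/2$ steps are needed, and at most one eigenvalue can fall below the initial interval (Theorem \ref{upper}).
\item With initial data as in item 1, the error $\theta_k-\lambda_1$ can stagnate for any given number of consecutive steps (Corollary \ref{stag}).
\item If other initial preconditioners are admitted, the same measures are attained when every inner solve meets a prescribed relative residual tolerance, however small (Corollary \ref{tol}).
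\end{enumerate}

Results that prescribe the behavior of a Krylov method are known for GMRES and Arnoldi \cite{GPS,DM}, and for restarted GMRES \cite{VL}. They exploit the freedom of a nonnormal matrix. Here all matrices are symmetric, the initial spectrum is confined to a fixed interval, and the large eigenvalues have to be created by the algorithm. We follow the iteration through spectral measures, an idea due to Akaike \cite{Akaike} and Forsythe \cite{Forsythe} for a fixed preconditioner; see \cite{CST} for recent developments. In their setting only the weights change, whereas the update also moves the atoms.

Section 2 describes the method and its limit for small initial errors. Section 3 contains the construction and the matching restrictions. Section 4 deals with stagnation and with the exit test. Section 5 compares the update with two alternatives, and Section 6 discusses the scope of the results.

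\section{BFGS update with truncated inner solves}
Fix $m\ge3$ and an SPD matrix $\wP_0$. At step $k$, let $s_k$ be the $m$-th PCG iterate for (\ref{newton}), computed from the zero vector with the preconditioner $P_k=(I-u_ku_k\t)\wP_k(I-u_ku_k\t)$. Following \cite{BM}, set $u_{k+1}=(u_k+s_k)/\|u_k+s_k\|$ and $\wP_{k+1}=\mathcal B(\wP_k,s_k,r_k)$, where
\begin{equation}\label{update}
 \mathcal B(P,s,r)=-\frac{ss\t}{s\t r}+\Bigl(I-\frac{sr\t}{s\t r}\Bigr)P\Bigl(I-\frac{rs\t}{s\t r}\Bigr).
\end{equation}
This matrix is SPD if $P$ is SPD and $s\t r<0$.

All our measures are nonnegative and have finitely many atoms, and $\delta_t$ is the unit mass at $t$. The \emph{spectral measure} of the $k$-th system is the probability measure $\mu_k$ with moments
\begin{equation}\label{moments}
 \int t^j\,d\mu_k=\frac{r_k\t P_k(J_kP_k)^jr_k}{r_k\t P_kr_k},\qquad j\ge0 .
\end{equation}
Its atoms are eigenvalues of $M_k$, and it determines the relative energy-norm errors of PCG on that system. Limits and neighborhoods of measures refer to the convergence of every moment. If $\mu\to\rho$, then each atom $t_*$ of $\rho$ is approached by atoms of $\mu$. Indeed, $\int(t-t_*)^2\pi^2d\mu/\int\pi^2d\mu\to0$ when the zeros of the polynomial $\pi$ are the other atoms of $\rho$.

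Near $v_1$ the method behaves like the following \emph{linear recurrence}. Let $J$ and $\bar P_0$ be SPD and $\bar r_0\ne0$. Let $\bar s_k$ be the $m$-th PCG iterate for $Js=-\bar r_k$ with preconditioner $\bar P_k$, and
\begin{equation}\label{linear}
 \bar r_{k+1}=\bar r_k+J\bar s_k,\qquad \bar P_{k+1}=\mathcal B(\bar P_k,\bar s_k,\bar r_k),\qquad f_k=\bar r_k\t J^{-1}\bar r_k .
\end{equation}
The Galerkin condition gives $-\bar s_k\t\bar r_k=\bar s_k\t J\bar s_k>0$. Define $\bar\mu_k$ as in (\ref{moments}). We call step $k$ \emph{regular} if $\bar\mu_k$ has more than $m$ atoms, that is, if PCG does not reach the exact solution. For any nonsingular $C$, the substitution
\begin{equation}\label{congr}
 (J,\bar P_k,\bar r_k,\bar s_k)\longmapsto(CJC\t,\ C^{-\top}\bar P_kC^{-1},\ C\bar r_k,\ C^{-\top}\bar s_k)
\end{equation}
preserves the recurrence, as well as $\bar\mu_k$, $f_k$ and the eigenvalues of $\bar P_kJ$.

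The first lemma allows us to carry out the whole construction on (\ref{linear}).

\begin{lemma}\label{transfer}
Suppose that the first $k$ steps of (\ref{linear}) are regular. For $\lambda_1>0$ let
\[ A=\lambda_1\oplus(J+\lambda_1I),\qquad \wP_0=\lambda_1^{-1}\oplus\bar P_0, \]
and let $u_0$ be the normalization of $(1,\zeta J^{-1}\bar r_0)$. As $\zeta\downarrow0$, for every $i\le k$, the eigenvalues of $M_i$ tend to those of $\bar P_iJ$, and
\[ u_i\to v_1,\qquad \mu_i\to\bar\mu_i,\qquad \zeta^{-2}(\theta_i-\lambda_1)\to f_i . \]
The inner residuals of the first $k$ steps, divided by $\zeta$, tend to those of (\ref{linear}) with a zero first component added.
\end{lemma}
\begin{proof}
Here $v_1=(1,0)$. We prove by induction that
\[ \zeta^{-1}(u_i-v_1)\to(0,J^{-1}\bar r_i),\qquad \wP_i\to\lambda_1^{-1}\oplus\bar P_i . \]
This holds for $i=0$. If it holds for $i$, then $\theta_i-\lambda_1=(u_i-v_1)\t(A-\lambda_1I)(u_i-v_1)=\zeta^2(f_i+o(1))$. Hence $\zeta^{-1}r_i\to(0,\bar r_i)$, $J_i\to0\oplus J$ and $P_i\to0\oplus\bar P_i$, which gives the assertions on $M_i$ and $\mu_i$.

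The PCG iterates are homogeneous in the right-hand side and rational in the data. By regularity their denominators do not vanish at the limit when $i<k$. Thus the scaled inner residuals converge and $\zeta^{-1}s_i\to(0,\bar s_i)$. Since $\|u_i+s_i\|=1+O(\zeta^2)$, and (\ref{update}) is unchanged by a common scaling of $s$ and $r$, the two limits hold for $i+1$.
\end{proof}

\begin{remark}\label{realize}
Every probability measure $\sum_{i=1}^d w_i\delta_{t_i}$ with atoms in $(0,1)$ occurs as $\bar\mu_0$ with $\wP_0=A^{-1}$. Take
\[ A=\diag\Bigl(1,\frac1{1-t_1},\ldots,\frac1{1-t_d}\Bigr),\qquad (\bar r_0)_i=\sqrt{\frac{w_i}{1-t_i}}, \]
so that $\bar P_0J=\diag(t_i)$. Since $A$ is diagonal, $A^{-1}$ is also the incomplete Cholesky preconditioner used in \cite{BM}.
\end{remark}

\section{Theoretical analysis of the attainable spectra}
\subsection{Describing one Newton step}
\noindent{\bf Notation.}
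The coordinate vectors are $e_1,e_2,\ldots$. For a symmetric matrix $H$ and a vector $x$, we denote by $\sm(H,x)$ the measure with moments $x\t H^jx$. We need two classical ways of writing a probability measure (see \cite{LS} for the Lanczos process and Jacobi matrices).

First, for $a\in\R$ and $\gamma=\sm(D,x)$, put
\[ [a,\gamma]=\sm\left(\begin{pmatrix}a&x\t\\ x&D\end{pmatrix},e_1\right). \]
This depends only on $a$ and $\gamma$. When $D$ is the diagonal matrix of the atoms of $\gamma$ and $x$ holds the square roots of the weights, we speak of the \emph{arrowhead matrix} of $[a,\gamma]$. For a unit vector $q$ we have $\sm(H,q)=[a,\sm(H',Hq-aq)]$, where $a=q\t Hq$ and $H'$ is the compression of $H$ to $q^\perp$. The atoms of $[a,\gamma]$ are the roots $\lambda$ of
\begin{equation}\label{secular}
 \lambda-a=\int\frac{d\gamma(t)}{\lambda-t}.
\end{equation}
They are one more than the atoms of $\gamma$, strictly interlace them, and increase strictly with $a$.

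Second, call a symmetric tridiagonal matrix with negative off-diagonal entries a \emph{Jacobi matrix}. A probability measure with $j$ atoms equals $\sm(T,e_1)$ for exactly one Jacobi matrix $T$ of order $j$, and this correspondence is smooth in both directions. By $m$ Lanczos steps, a probability measure with more than $m$ atoms can be written as
\begin{equation}\label{glue}
 \langle T,\beta,\kappa\rangle=\sm(H,e_1),\qquad
 H=\begin{pmatrix}T&-\beta e_mq\t\\ -\beta qe_m\t&K\end{pmatrix},\qquad \kappa=\sm(K,q),
\end{equation}
with $T$ a Jacobi matrix of order $m$, $\beta>0$ and $\|q\|=1$. The measure and the triple $(T,\beta,\kappa)$ determine each other, and $\langle T,\beta,\kappa\rangle$ has $m$ more atoms than $\kappa$.

Finally, for an SPD Jacobi matrix $T$ of order $m$ define
\begin{equation}\label{gammaT}
\begin{gathered}
 \sigma=\frac1{(T^{-1})_{11}},\qquad z=\sigma T^{-1}e_1,\qquad \wT=T-\sigma e_1e_1\t,\qquad w=z_me_1-e_m,\\
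 \gamma_T=\sm(\wT,w)+\frac{z_m^2}{\sigma}\,\delta_1 .
\end{gathered}
\end{equation}
The matrix $\wT$ is positive semidefinite, with kernel spanned by $z$. As $z_1=1$, we have $w\perp z$. So the atoms of $\gamma_T$ are $1$ and some of the positive eigenvalues of $\wT$. The measure $\gamma_T$ depends continuously on $T$.

\medskip
In this notation a step of the recurrence has a simple form.

\begin{lemma}\label{step}
In a regular step of (\ref{linear}) we have $\bar\mu_{k+1}=\Phi(\bar\mu_k)$, where
\begin{equation}\label{Phi}
 \Phi\bigl(\langle T,\beta,[a,\gamma]\rangle\bigr)=[a,\ \gamma+\beta^2\gamma_T].
\end{equation}
Among the probability measures on $(0,\infty)$, those with more than $m$ atoms form an open set. On this set $\Phi$ is continuous, yields measures on $(0,\infty)$, and lowers the number of atoms by at most $m$. Moreover $\tr(\bar P_{k+1}J)\le\tr(\bar P_kJ)+1$.
\end{lemma}
\begin{proof}
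By (\ref{congr}) and a scaling of the residual, we may assume that $\bar P_k=I$, $\bar r_k=-e_1$, and that $J$ is the matrix $H$ in (\ref{glue}). We pad $z$ and $q$ with zeros. Then
\[ \bar s_k=\frac z\sigma,\qquad Hz=\sigma e_1-\beta z_mq,\qquad z\t Hz=\sigma,\qquad \bar r_{k+1}=-\frac{\beta z_m}{\sigma}\,q , \]
and $z_m\neq0$ because $z$ is an eigenvector of a Jacobi matrix. Formula (\ref{update}) reads $\bar P_{k+1}=FF\t$, with $F=[\,V,\ \sigma^{-1/2}z\,]$ and $V=I-ze_1\t$. Since $z\perp q$, we have $F\t q=(q,0)$, so that $\bar\mu_{k+1}=\sm(F\t HF,(q,0))$. From
\[ V\t HV=H-\sigma e_1e_1\t+\beta z_m(e_1q\t+qe_1\t),\qquad V\t Hz=-\beta z_mq \]
we obtain
\begin{equation}\label{gram}
 F\t HF=\begin{pmatrix}\wT&\beta wq\t&0\\ \beta qw\t&K&-\beta z_m\sigma^{-1/2}q\\ 0&-\beta z_m\sigma^{-1/2}q\t&1\end{pmatrix}.
\end{equation}
The compression of this matrix to the complement of $q$ is block diagonal, and (\ref{Phi}) follows. Its trace is $\tr H-\sigma+1$. The atoms of $\bar\mu_{k+1}$ are positive because $\bar P_{k+1}$ is SPD, and they are at least as many as those of $[a,\gamma]$.

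Having more than $m$ atoms means that a Hankel determinant is positive, which is an open condition. Finally, $\bar s_k=\pi(H)e_1$, where the coefficients of $\pi$ solve a positive definite system formed from moments of $\bar\mu_k$. Each number $\bar r_{k+1}\t\bar P_{k+1}(H\bar P_{k+1})^j\bar r_{k+1}$ is a polynomial in these coefficients, in $1/(\bar s_k\t\bar r_k)$ and in finitely many moments. This proves continuity.
\end{proof}

The next lemma says that an almost exact solve acts on the weak part of a measure as a polynomial filter.

\begin{lemma}\label{filter}
Let $\gamma$ have exactly $m-1$ atoms, let $p$ be the monic polynomial of degree $m-1$ vanishing at them, and suppose that $[a,\gamma]$ has positive atoms. Let $\omega_\eps\to\omega$ as $\eps\downarrow0$, with all atoms in a fixed compact subset of $(0,\infty)$ and $\int p^2d\omega>0$. Then
\[ \Phi\bigl([a,\gamma+\eps\omega_\eps]\bigr)\longrightarrow \frac{p^2\omega}{\int p^2d\omega}. \]
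\end{lemma}
\begin{proof}
Let $\gamma_\eps=\gamma+\eps\omega_\eps$, and let $X$ be multiplication by $t$ in $L^2(\gamma_\eps)$. For small $\eps$ the measure $[a,\gamma_\eps]$ has more than $m$ atoms, all positive. Bring its arrowhead matrix, acting on $\R\oplus L^2(\gamma_\eps)$, to the form (\ref{glue}). Up to signs, the Lanczos vectors of index $2,\ldots,m+1$ are the orthonormal polynomials of $\gamma_\eps$ of degree $0,\ldots,m-2,m-1$. The last of them is $q$.

We have $\|p\|^2=\eps\int p^2d\omega_\eps$ and $\int t^ip\,d\gamma_\eps=O(\eps)$, while the Gram matrix of $1,\ldots,t^{m-2}$ has a nonsingular limit. Hence the monic orthogonal polynomial of degree $m-1$ is $p+O(\eps)$. It follows that $\beta=O(\sqrt\eps)$ and $q=\pm p/\|p\|+O(\sqrt\eps)$. Moreover $T$ tends to the Jacobi matrix of $[a,\gamma]$, which is SPD.

In the Lanczos basis, $X$ is $H$ without its first row and column. Both $X$ and (\ref{gram}) therefore differ by $O(\beta)$ from bounded block diagonal matrices having $K$ as a block. So the $j$-th moment of $\Phi([a,\gamma_\eps])$ is
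\[ q\t X^jq+O(\sqrt\eps)=\frac{\int t^jp^2d\omega_\eps}{\int p^2d\omega_\eps}+O(\sqrt\eps).\qedhere \]
\end{proof}

We also need to attach a weakly coupled block to a Jacobi matrix while keeping a given part of the measure exactly unchanged.

\begin{lemma}\label{attach}
Let $\gamma$ have exactly $m-1$ atoms, and let $T_*$ be the Jacobi matrix of $[a,\gamma]$. Let $0<\beta_\eps\to0$, and let $K_\eps\to K_0$ be symmetric matrices such that no eigenvalue of $K_0$ is an atom of $\gamma$. For small $\eps$ there are Jacobi matrices $T_\eps\to T_*$, vectors $x_\eps\to0$, and diagonal matrices $D_\eps$ of the same order as $K_0$, whose entries tend to the eigenvalues of $K_0$, such that
\[ \langle T_\eps,\beta_\eps,\sm(K_\eps,e_1)\rangle=[a,\ \gamma+\sm(D_\eps,x_\eps)]. \]
\end{lemma}
\begin{proof}
In (\ref{glue}) take $q=e_1$, fix $T_{11}=a$, and regard the other $2m-2$ free entries of $T$ as unknowns. Let $H'$ be $H$ without its first row and column. Then $\sm(H,e_1)=[a,\gamma']$ with $\gamma'=\sm(H',T_{21}e_1)$.

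At $(T,\beta,K)=(T_*,0,K_0)$ we have $\gamma'=\gamma$, and the atoms of $\gamma$ are simple eigenvalues of $H'$. Near this point, these $m-1$ eigenvalues and their weights in $\gamma'$ are smooth functions of $(T,\beta,K)$. For $\beta=0$ the map from the unknowns to these $2m-2$ numbers is a local diffeomorphism, by the correspondence between Jacobi matrices and measures. The implicit function theorem gives $T_\eps\to T_*$ for which they are exactly the atoms and weights of $\gamma$. The remaining eigenvalues of $H'$ tend to those of $K_0$, and their total weight is $(T_\eps)_{21}^2-\gamma(\R)\to0$.
\end{proof}

\subsection{Raising one eigenvalue}
Throughout this subsection we assume
\begin{equation}\label{param}
 0<\alpha<1<\nu,\qquad 0<h\le\frac{\nu}{20},\qquad \alpha\le\frac{h^2}{50\,m^2\nu},
 \qquad S=\bigl(\alpha,\max\{1,5h\}\bigr).
\end{equation}
Note that $\nu>\sup S$. Our aim is to create an atom near $\nu$ from one atom below $\nu-h/12$ and fewer than $3m$ atoms in $S$.

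The following lemma provides the step that raises the eigenvalue. Property (b) comes from a reflection symmetry. It will allow the subsequent solve to be almost exact.

\begin{lemma}\label{pump}
There are an SPD Jacobi matrix $T_0$ of order $m$ and numbers $\beta_0>0$, $a_1$ with the following properties.
\begin{itemize}
\item[(a)] The $m$ smallest atoms of $\langle T_0,\beta_0,\delta_{a_1}\rangle$ lie in $S$, and the largest is less than $\nu-h/12$.
\item[(b)] Besides $1$, the measure $\gamma_{T_0}$ has at most $m-2$ atoms, and they lie in $S$.
\item[(c)] $\displaystyle\beta_0^2\int\frac{d\gamma_{T_0}(t)}{t(\nu-t)}=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z=(1,\sqrt m,\ldots,\sqrt m,1)\in\R^m$. Let $c_0=c_1=c_{m-1}=1$, and $c_j=m$ for $2\le j\le m-2$. Define $T_0$ by
\[ x\t T_0x=h\sum_{j=0}^{m-1}c_j(y_{j+1}-y_j)^2,\qquad y_0=0,\quad y_j=x_j/z_j . \]
The inequality $(y_{j+1}-y_j)^2\le2y_{j+1}^2+2y_j^2$ gives $\|T_0\|\le4h$. The inverse is
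\[ (T_0^{-1})_{ij}=\frac{z_iz_j}{h}R_{\min\{i,j\}},\qquad R_i=\sum_{j=0}^{i-1}\frac1{c_j},\qquad R:=R_m=3+\frac{m-3}{m}<4 . \]
Thus $z$ is the vector in (\ref{gammaT}), $\sigma=h$, $w=e_1-e_m$, and $\gamma_{T_0}=\sm(\wT_0,w)+h^{-1}\delta_1$. The vector $g=T_0^{-1}e_m$ satisfies $\wT_0g=-w$, whence
\[ \int\frac{d\gamma_{T_0}}{t}=(g_m-g_1)+\frac1h=\frac Rh . \]
All atoms of $\gamma_{T_0}$ lie in $(0,\nu)$, so we may define $\beta_0$ by (c). Multiply (c) by $\nu$, and use $\frac{\nu}{t(\nu-t)}=\frac1t+\frac1{\nu-t}$ and $\|w\|^2=2$. This gives
\begin{equation}\label{betabound}
 \beta_0^2\Bigl(\frac Rh+\frac2\nu\Bigr)\le\nu .
\end{equation}
Now set
\[ a_1=\frac{\beta_0^2R}{h}+\frac h{12},\qquad H_0=\begin{pmatrix}T_0&-\beta_0e_m\\ -\beta_0e_m\t&a_1\end{pmatrix}. \]

The Schur complement of $T_0$ in $H_0$ is $h/12$, so $H_0$ is SPD. We have $\|z\|^2\le m^2$ and, by (\ref{betabound}), $\beta_0^2\|g\|^2\le4m^2\nu/h$. Therefore
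\[ \tr H_0^{-1}=\tr T_0^{-1}+\frac{12}h\bigl(1+\beta_0^2\|g\|^2\bigr)
 \le\frac{4m^2+12}{h}+\frac{48m^2\nu}{h^2}<\frac{50m^2\nu}{h^2}\le\frac1\alpha . \]
So all eigenvalues of $H_0$ exceed $\alpha$. By interlacing, the $m$ smallest are at most $4h$.

Let $\lambda=\nu-h/12$. Since $h\le\nu/20$, we have $\lambda-4h\ge\nu/1.3$, and (\ref{betabound}) yields
\[ \beta_0^2\Bigl(\frac Rh+\frac1{\lambda-4h}\Bigr)\le\nu\,\frac{R\nu+1.3h}{R\nu+2h}
 =\nu-\frac{0.7h}{R+2h/\nu}\le\nu-\frac{0.7h}{4.1}<\nu-\frac h6 . \]
Hence $\lambda-a_1-\beta_0^2e_m\t(\lambda I-T_0)^{-1}e_m>0$, and $\lambda I-H_0$ is SPD. This proves (a).

The matrix $\wT_0$ is obtained by dropping the term $j=0$ from the quadratic form, so it commutes with the reversal of the coordinates. The vector $w$ is odd under this reversal. Thus $\sm(\wT_0,w)$ has at most $\lfloor m/2\rfloor\le m-2$ atoms. By interlacing, the positive eigenvalues of $\wT_0$ lie in $[\lambda_{\min}(T_0),4h]\subset S$. This proves (b).
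\end{proof}

We now combine three Newton steps. The first raises an eigenvalue. The second is almost exact and moves this eigenvalue, together with some unwanted ones, into the weak part of the measure. The third filters the unwanted ones out. All other atoms of the target are carried through the three steps with very small weights.

\begin{lemma}\label{exchange}
Let $\rho=c\,\delta_\nu+\rho'$ be a probability measure, where $c>0$ and $\rho'$ has positive atoms $t_1,\ldots,t_d$ $(d\ge0)$. Let $U$ be an open neighborhood of $\rho$. There is a probability measure $\mu$ on $(0,\infty)$ such that $\Phi^3(\mu)$ is defined and belongs to $U$, and whose atoms are among
\begin{itemize}
\item $d$ numbers, which can be taken as close as desired to $t_1,\ldots,t_d$;
\item one number in $(\alpha,\nu-h/12)$;
\item $3m-2$ numbers in $S$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Data for the first two steps.} Take $T_0,\beta_0,a_1$ from Lemma \ref{pump}. Choose $m-2$ distinct points of $S\setminus\{1\}$ that include all atoms of $\gamma_{T_0}$ other than $1$, and let $\chi$ be the sum of the unit masses at these points. For $\eta>0$ the measure
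\[ \gamma_1=\beta_0^2\gamma_{T_0}+\eta\chi \]
has exactly $m-1$ atoms, all in $\overline S$. Let $H_\eta$ be the matrix (\ref{glue}) of $\langle T_0,\beta_0,[a_1,\eta\chi]\rangle$, with $K$ in arrowhead form. As $\eta\to0$, its eigenvalues tend to those of $H_0$ and to the atoms of $\chi$. So for small $\eta$ one of them lies in $(\alpha,\nu-h/12)$ and the other $2m-2$ lie in $S$. By Lemma \ref{step}, the image $[a_1,\gamma_1]$ has positive atoms. Its Jacobi matrix $T_1$ is thus SPD of order $m$.

We examine $\gamma_{T_1}$; now $\sigma,z,w$ refer to $T_1$. We have $\sm(\wT_1,e_1)=[a_1-\sigma,\gamma_1]$, and $0$ is an atom of this measure. By (\ref{secular}), $a_1-\sigma=\int t^{-1}d\gamma_1$, and the positive eigenvalues of $\wT_1$ are the roots $\lambda$ of
\[ \int\frac{d\gamma_1(t)}{t(\lambda-t)}=1 . \]
To the right of the atoms, the left-hand side decreases strictly in $\lambda$ and increases strictly in $\eta$. By Lemma \ref{pump}(c), the largest root $\nu'$ exceeds $\nu$ and tends to $\nu$ as $\eta\to0$. The other roots $\nu_1,\ldots,\nu_{m-2}$ lie between atoms of $\gamma_1$, hence in $\overline S$.

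Let $\psi$ be the characteristic polynomial of $T_1$ without its first row and column. Its zeros are the atoms of $\gamma_1$, so it does not depend on $\eta$. By the three-term recurrence, an eigenvector $x$ of $\wT_1$ with eigenvalue $\lambda$ satisfies $x_m\ne0$ and $x_1/x_m=\psi(\lambda)/\prod_j(T_1)_{j,j+1}$. Applying this to $z$ and to the eigenvector $x$ of $\nu'$, we get
\[ w\t x=z_mx_1-x_m=x_m\Bigl(\frac{\psi(\nu')}{\psi(0)}-1\Bigr). \]
This is nonzero for all small $\eta>0$, because $\psi(\lambda)=\psi(0)$ has finitely many solutions. Hence
\[ \gamma_{T_1}=c'\delta_{\nu'}+\gamma',\qquad c'>0, \]
where $\gamma'$ is carried by $\nu_1,\ldots,\nu_{m-2},1$. We fix such an $\eta$, small enough that $c\,\delta_{\nu'}+\rho'\in U$. Moving the $t_i$ slightly, we may also assume that none of them is an atom of $\gamma_1$.

\emph{Data for the third step.} Choose distinct points $\xi_1,\ldots,\xi_{m-1}\in S$, different from the $t_i$, and put
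\[ p(t)=\prod_{j=1}^{m-1}(t-\xi_j),\qquad b=\frac{c}{c'\,p(\nu')^2},\qquad \omega=p^{-2}\rho'+b\,\gamma_{T_1}. \]
Then $p^2\omega=\rho'+c\,\delta_{\nu'}+b\,p^2\gamma'$. Since $\nu'>\sup S$, the number $b$ is bounded independently of the $\xi_j$. So the last term tends to zero as the $\xi_j$ approach $\nu_1,\ldots,\nu_{m-2},1$. We fix the $\xi_j$ so that
\begin{equation}\label{inU}
 p^2\omega\Big/\int p^2d\omega\in U .
\end{equation}
Next take $a_2\in S$ and a measure $\gamma_2$ with atoms $\xi_1,\ldots,\xi_{m-1}$, whose weights are so small that the $m$ atoms of $[a_2,\gamma_2]$ lie in $S$. After a slight change of $a_2$, none of them is an atom of $\gamma_1$.

\emph{Assembly.} Let $K_\eps$ be the arrowhead matrix of $[a_2,\gamma_2+\eps p^{-2}\rho']$, and let $\beta_\eps=\sqrt{b\eps}$. The eigenvalues of $K_0=\lim K_\eps$ are the atoms of $[a_2,\gamma_2]$ and the $t_i$. Lemma \ref{attach}, applied to $[a_1,\gamma_1]$, supplies $T_\eps\to T_1$, $D_\eps$ and $x_\eps$. Define
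\[ \mu=\bigl\langle T_0,\beta_0,[a_1,\ \eta\chi+\sm(D_\eps,x_\eps)]\bigr\rangle . \]
This is a spectral measure of a matrix at distance $\|x_\eps\|$ from $H_\eta\oplus D_\eps$. For small $\eps$ its atoms are therefore located as stated. Lemmas \ref{step} and \ref{attach} give
\begin{align*}
 \Phi(\mu)&=[a_1,\ \gamma_1+\sm(D_\eps,x_\eps)]=\bigl\langle T_\eps,\beta_\eps,[a_2,\ \gamma_2+\eps p^{-2}\rho']\bigr\rangle,\\
 \Phi^2(\mu)&=\bigl[a_2,\ \gamma_2+\eps\,(p^{-2}\rho'+b\,\gamma_{T_\eps})\bigr].
\end{align*}
The measure in parentheses tends to $\omega$, and its atoms stay in a compact subset of $(0,\infty)$. By Lemma \ref{filter} and (\ref{inU}), $\Phi^3(\mu)\in U$ for small $\eps$.
\end{proof}

\subsection{Prescribing several eigenvalues}
Applying Lemma \ref{exchange} backwards in time, we can remove all atoms above $1$. This gives the main result.

\begin{theorem}\label{main}
Consider the method of Section 2 with $m\ge3$. Let $\alpha_m=1/(20000\,m^2)$ and $\ell=\log_2(360m)$, and take either of the settings
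\begin{itemize}
\item[(i)] $\alpha=\alpha_m$, \ $\mathcal I=[\alpha,\infty)$, \ $\varphi(t)=2000\,t\,(1+\ln t)^{\ell}$ for $t>1$;
\item[(ii)] $\alpha=\alpha_m/L$ with $L>1$, \ $\mathcal I=[\alpha,L]$, \ $\varphi(t)=1000\,t$ for $t>1$.
\end{itemize}
In both cases let $\varphi(t)=0$ for $t\le1$. Let $\rho$ be a probability measure with atoms $t_1,\ldots,t_d\in\mathcal I$, and let $U$ be a neighborhood of $\rho$. Then there are a diagonal SPD matrix $A$, a vector $x\perp v_1$ and an integer
\[ k\le\varphi(t_1)+\ldots+\varphi(t_d) \]
with the following property. For $\wP_0=A^{-1}$, $u_0=(v_1+\zeta x)/\|v_1+\zeta x\|$ and every sufficiently small $\zeta>0$, the spectrum of $M_0$ lies in $(\alpha,1)$ and $\mu_k\in U$.
\end{theorem}
\begin{proof}
We may assume that $U$ is open. Write $\varphi(\rho)=\sum_i\varphi(t_i)$. By Lemma \ref{transfer} and Remark \ref{realize}, it is enough to find $k\le\varphi(\rho)$ and a probability measure $\bar\mu_0$ such that
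\begin{equation}\label{claim}
 \text{the atoms of $\bar\mu_0$ lie in $(\alpha,1)$}\qquad\text{and}\qquad\Phi^k(\bar\mu_0)\in U .
\end{equation}
We use induction on $\lceil\varphi(\rho)\rceil$. Move an atom at $\alpha$ slightly to the right, and an atom at $1$ (or at $L$, in case (ii)) slightly to the left. This keeps $\rho$ in $U$ and does not increase $\varphi(\rho)$. Now every atom is an interior point of $\mathcal I$ at which $\varphi$ is continuous. If no atom exceeds $1$, take $k=0$.

Otherwise let $\nu>1$ be an atom. Put $h=\sqrt\nu/20$ in case (i) and $h=1/20$ in case (ii). Then (\ref{param}) holds. We claim that
\begin{equation}\label{gain}
 \varphi(\nu)-\varphi(\nu-h/12)-3m\,\varphi(5h)>4 .
\end{equation}
In case (ii), $\varphi(5h)=0$ and the left-hand side is at least $1000/240$. In case (i), let $\Lambda=2000(1+\ln\nu)^\ell$. Then $\varphi(\nu)-\varphi(\nu-h/12)\ge\Lambda h/12$. If $5h=\sqrt\nu/4$ exceeds $1$, then $1+\ln(5h)\le\frac12(1+\ln\nu)$. So in any case
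\[ 3m\,\varphi(5h)\le15mh\,2^{-\ell}\Lambda=\Lambda h/24 . \]
Since $\Lambda h/24\ge2000/480$, the claim follows.

Let $\mu$ be given by Lemma \ref{exchange}. Take its first $d-1$ atoms so close to the other atoms of $\rho$ that they stay in $\mathcal I$ and the sum of their $\varphi$-values grows by less than $1$. As $\varphi$ is nondecreasing, (\ref{gain}) gives $\varphi(\mu)\le\varphi(\rho)-3$, and all atoms of $\mu$ lie in $\mathcal I$. By Lemma \ref{step}, $\Phi^3$ maps some open neighborhood $U'$ of $\mu$ into $U$. The induction hypothesis for $\mu$ and $U'$, followed by three more steps, proves (\ref{claim}).
\end{proof}

\begin{corollary}\label{unbounded}
For every $m\ge3$ and $L>3$ there are a diagonal SPD matrix $A$, an index $k\le2000\,L(1+\ln L)^\ell$, and starting vectors arbitrarily close to $v_1$ such that, with $\wP_0=A^{-1}$,
\[ \|E_0\|<1-\alpha_m\qquad\text{and}\qquad\|E_k\|>L-2 . \]
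If only $\|E_0\|<1-\alpha_m/L$ is required, one can take $k\le1000\,L$.
\end{corollary}
\begin{proof}
Take $\rho=\delta_L$, and let $U$ consist of the measures whose first moment exceeds $L-1$. Then $\lambda_{\max}(M_k)>L-1$.
\end{proof}

\begin{remark}
In Corollary \ref{unbounded}, $A$ and $k$ stay fixed while $u_0,\ldots,u_k$ tend to $v_1$. So (\ref{bd}) fails for truncated solves even if its last term is replaced by any quantity, depending on $A$ and $k$, that vanishes with the initial error.
\end{remark}

\subsection{Sharpness of the construction}
The next theorem shows that little room is left in the interval $\mathcal I$ of case (i) and in the number of steps. The use of the trace to control BFGS matrices is standard, see \cite{BN}.

\begin{theorem}\label{upper}
Let the eigenvalues of $\bar P_0J$ lie in $[\alpha,1]$, and let the first $k$ steps of (\ref{linear}) be regular. Then the eigenvalues $t_1\ge t_2\ge\ldots$ of $\bar P_kJ$ satisfy
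\[ \sum_{t_i>1}(t_i-1)\le2k, \]
and at most one of them is smaller than $\alpha$.
\end{theorem}
\begin{proof}
Put $B_i=\bar P_i^{-1}$ and $\Delta_i=\bar s_i\t J\bar s_i$. The direct form of the BFGS update gives
\begin{equation}\label{direct}
 x\t B_{i+1}x=\min_{c\in\R}\,(x+c\bar s_i)\t B_i(x+c\bar s_i)+\frac{(\bar r_i\t x)^2}{\Delta_i}.
\end{equation}
Hence $x\t B_kx\le x\t B_0x$ whenever $x\perp\bar r_0,\ldots,\bar r_{k-1}$. Let $t_1^0\ge t_2^0\ge\ldots$ be the eigenvalues of $\bar P_0J$, followed by zeros. The minimax principle for $x\t Jx/x\t B_kx$ yields $t_i\ge t^0_{i+k}$. If exactly $d$ eigenvalues exceed $1$, the trace bound of Lemma \ref{step} gives
\[ \sum_{i\le d}t_i\le k+\sum_it_i^0-\sum_{i>d}t^0_{i+k}=k+\sum_{i\le d+k}t_i^0\le2k+d . \]

For the second assertion it suffices to show that $\alpha\,x\t B_ix\le x\t Jx$ for all $x\perp\bar r_i$. This holds for $i=0$. Assume it for $i$, and let $x\perp\bar r_{i+1}$, so that $x\t J\bar s_i=-\bar r_i\t x$. The vector $\tilde x=x+(\bar r_i\t x/\Delta_i)\bar s_i$ is orthogonal to $\bar r_i$, and $\tilde x\t J\tilde x=x\t Jx-(\bar r_i\t x)^2/\Delta_i$. By (\ref{direct}) and $\alpha\le1$,
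\[ \alpha\,x\t B_{i+1}x\le\tilde x\t J\tilde x+\alpha\,(\bar r_i\t x)^2/\Delta_i\le x\t Jx .\qedhere \]
\end{proof}

Thus, in the limit $\zeta\to0$, a measure with two atoms below $\alpha$ cannot be approximated arbitrarily well. A measure with atoms $t_i$ needs at least $\frac12\sum_{t_i>1}(t_i-1)$ steps. For fixed $m$ and atoms in $[2,L]$, the step count of Theorem \ref{main} is therefore optimal up to a constant in case (ii), and up to a factor $O((1+\ln L)^\ell)$ in case (i).

\section{Consequences for the Newton iteration}
Both results of this section use the fact that the updates do not leave the initial Krylov space.

\begin{lemma}\label{krylov}
Consider regular steps of (\ref{linear}) with $\bar P_0=I$, and let $\Kr_l$ be the span of $\bar r_0,\ldots,J^{l-1}\bar r_0$. Number the inner residuals consecutively as $g_0,g_1,\ldots$, so that $g_{im}=\bar r_i$. Then $\bar s_i\in\Kr_{(i+1)m}$, and $g_l=\pi_l(J)\bar r_0$ for a polynomial $\pi_l$ of exact degree $l$.
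\end{lemma}
\begin{proof}
We argue by induction on $i$, adding the claim that the range of $\bar P_i-I$ lies in $\Kr_{im}$. By this claim, $\bar P_i$ maps a vector $\pi(J)\bar r_0$ with $\deg\pi\ge im$ to a vector of the same form and degree. Now $g_{im+j}$ is obtained by applying to $\bar r_i$ a polynomial of exact degree $j$ in $J\bar P_i$. Similarly, $\bar s_i$ is $\bar P_i$ times such a vector with $j=m-1$. This gives both assertions for step $i$. Finally, the range of $\bar P_{i+1}-\bar P_i$ lies in the span of $\bar s_i$ and $\bar P_i\bar r_i$, hence in $\Kr_{(i+1)m}$.
\end{proof}

\subsection{Stagnation of the eigenvalue error}
We may choose as target a measure on which even unrestarted PCG is slow.

\begin{corollary}\label{stag}
Let $m\ge3$, $N\ge1$ and $0<\eps<1$. There are a diagonal SPD matrix $A$, an index $k$, and starting vectors arbitrarily close to $v_1$ such that, with $\wP_0=A^{-1}$, the spectrum of $M_0$ lies in $(\alpha_m,1)$ and
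\[ \theta_{k+N}-\lambda_1>(1-\eps)(\theta_k-\lambda_1)>0 . \]
\end{corollary}
\begin{proof}
Choose an integer $N'>Nm/\eps$. Let $G$ be the matrix $\operatorname{tridiag}(-1,2,-1)$ of order $N'$ with its first diagonal entry replaced by $1$. Its leading block $G_j$ of order $j$ satisfies $G_j(j,j-1,\ldots,1)\t=e_1$. Let $\rho=\sm(LG,e_1)$, with $L$ so large that all atoms exceed $1$.

For a measure $\mu$ with at least $j$ atoms, let $d_j(\mu)$ be the $(1,1)$ entry of the inverse of the leading $j\times j$ block of its Jacobi matrix. This is continuous in $\mu$, and $d_j(\rho)=j/L$. By (\ref{claim}) in case (i), we can arrange that $\bar\mu_k$ has at least $N'$ atoms and that $d_{Nm}(\bar\mu_k)<\eps\,d_{N'}(\bar\mu_k)$. By Lemma \ref{step}, the next $N$ steps are regular.

Normalize so that $\bar P_k=I$ and $\|\bar r_k\|=1$. The largest decrease of $f_k$ by a correction in the $j$-th Krylov space of $J$ and $\bar r_k$ is $d_j(\bar\mu_k)$. In particular $f_k\ge d_{N'}(\bar\mu_k)$. By Lemma \ref{krylov}, applied from step $k$ on, $f_k-f_{k+N}\le d_{Nm}(\bar\mu_k)<\eps f_k$. Lemma \ref{transfer} completes the proof.
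\end{proof}

\subsection{Role of the exit test}
So far PCG has been stopped after $m$ iterations, whatever its residual. The implementation in \cite{BM} also stops when the Euclidean norm of the residual is at most $\tau\|r_k\|$. No fixed $\tau$ prevents the deterioration. The proof uses the freedom in choosing the inner product, which is exploited for GMRES in \cite{MS}.

\begin{corollary}\label{tol}
Let $0<\tau<1$, and stop PCG at the first iteration with residual norm at most $\tau\|r_k\|$. Theorem \ref{main} remains true if ``$A$ is diagonal and $\wP_0=A^{-1}$'' is replaced by ``$A$ and $\wP_0$ are SPD matrices, supplied by the construction, and the spectrum of $\wP_0A$ lies in $(\alpha,1]$''. Each of the first $k$ solves then meets the tolerance after exactly $m$ iterations.
\end{corollary}
\begin{proof}
Take $\bar\mu_0$ and $k$ from (\ref{claim}). By continuity of $\Phi^k$, we may add atoms of small weight in $(\alpha,1)$ until $\bar\mu_0$ has more than $km$ atoms. Realize it with $\bar P_0=I$ and with $J$ the diagonal matrix of its atoms. By Lemma \ref{krylov}, the vectors $g_0,\ldots,g_{km}$ are linearly independent. So there is a nonsingular $C$ with
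\[ \|Cg_l\|=(\tau/2)^{\lfloor l/m\rfloor},\qquad 0\le l\le km . \]
After the substitution (\ref{congr}), the relative residual of every solve equals $1$ before iteration $m$ and $\tau/2$ at iteration $m$. The spectral measures are unchanged.

Now apply Lemma \ref{transfer} to the new data. For small $\zeta$ the test is first met at iteration $m$. The eigenvalues of $\wP_0A$ are $1$ and those of $C^{-\top}JC\t+\lambda_1C^{-\top}C^{-1}$, and the latter lie in $(\alpha,1)$ if $\lambda_1$ is small.
\end{proof}

Taking $m=3$, we see that Corollary \ref{tol} covers every tolerance and every iteration cap of at least three, with an absolute bound on the condition number of $M_0$.

\section{Comparison with the fixed preconditioner and the secant update}
The behavior above is caused by the replacement of the secant vector. Suppose that (\ref{linear}) uses instead the true BFGS pair $(\bar s_k,\bar r_{k+1}-\bar r_k)=(\bar s_k,J\bar s_k)$. Then $\bar M_k=J^{1/2}\bar P_kJ^{1/2}$ obeys the classical relation (compare \cite{Fletcher})
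\[ \bar M_{k+1}=(I-ww\t)\bar M_k(I-ww\t)+ww\t,\qquad w=J^{1/2}\bar s_k/\|J^{1/2}\bar s_k\| . \]
This is also the identity behind (\ref{bd}), and with the true pair it holds however inaccurate $\bar s_k$ is. A spectrum that starts in $[\alpha,1]$ therefore stays there. The same is trivially true when the preconditioner is kept fixed.

In both cases the Chebyshev bound for PCG gives, at every step and in every dimension,
\[ f_{k+1}\le(1+2m^2\alpha)^{-2}f_k . \]
For $\alpha=\alpha_m$, any $N$ consecutive steps thus reduce $f_k$ at least by the factor $(1+10^{-4})^{-2N}$. Corollary \ref{stag} shows that the update (\ref{update}) has no such guarantee, for any $N$ and any factor below one.

\section{Concluding remarks}
We have shown that the bounded deterioration theorem of \cite{BM} does not extend to a fixed number $m\ge3$ of PCG iterations, nor to a fixed residual tolerance. From an initial condition number $O(m^2)$, the update can approximate any finitely supported spectral measure on $[\alpha_m,\infty)$, and it can create large eigenvalues almost as fast as the trace permits. In the linear limit, the true secant vector removes the effect, and it costs no additional product with $A$.

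These are worst-case results in exact arithmetic, and the constants have not been optimized. The initial error has components of very different sizes, and two solves out of three are almost exact while the spectrum is being built. A practical outer tolerance might well be met before the deterioration appears. In particular, we do not claim that the total work exceeds that of a fixed preconditioner, and our examples do not conflict with the gains reported in \cite{BM}.

If only the last $k_{\max}$ updates are stored, the examples apply to the steps $k\le k_{\max}$. The cases $m=1,2$ and the adaptive exit test of \cite{Notay} are not covered by our analysis.

\end{document}
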